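\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\lra}[1]{\langle #1\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\begin{document}
\title{Sharp Downsampling Thresholds for the Singular Values and the $\chi^2$ Regularization Parameter of a Class of Severely Ill-Posed Convolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The midpoint discretization on $n$ points of a first kind convolution equation on $[0,1]$ is studied. We determine how small $n$ can be if the discrete problem is to reproduce the singular values, the numerical rank and the $\chi^2$ regularization parameter of the continuous problem. Let the Fourier transform of the kernel be even, positive, continuous and asymptotic to a multiple of $|\xi|^\gamma e^{-d|\xi|}$ with $|\gamma|<1$, as in gravity surveying. We prove that the ratio of the $k$th discrete and continuous singular values is $\exp(-c_dk^3/n^2)+o(1)$, uniformly in $k$, with $c_d$ explicit. The error in the numerical rank at precision $\epsilon$ therefore stays bounded exactly when $n$ is at least of order $\log^{3/2}(1/\epsilon)$. The regularization parameter needs a finer grid. With Gaussian noise of level $\zeta$ at both resolutions, truncation at precision $\zeta^3$, and $L=\log(1/\zeta)$, the $\chi^2$ principle gives asymptotically the same parameter for every nonzero source if $n\gg L^2$. It fails for some source if $L\ll n\ll L^2$, and for every nonzero analytic source if $L\ll n\ll L^2/\log L$. The limiting ratio of singular values is also found for the Fourier transform $\exp(-d|\xi|^\alpha)$, $0<\alpha<1$, when $k\le(1-\delta)n$. It is one throughout this range if $\alpha<1/2$, whereas for $\alpha\ge1/2$ it is one exactly when $n\gg k^{\alpha+1/2}$.
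\end{abstract}

\noindent\textbf{Keywords:} Singular value expansion, Relative accuracy, Numerical rank, Severely ill-posed problem, Regularization parameter estimation

\noindent\textbf{AMS classification:} 65F22, 45B05, 47B35

\section{Introduction}
A first kind Fredholm equation with continuous kernel,
\begin{align}\label{fred}
(\Hc f)(s)=\int_0^1H(s,t)f(t)\,dt=g(s),\qquad 0\le s\le1,
\end{align}
is commonly analyzed and solved through the matrix
\begin{align}\label{matrix}
A^{(n)}=\big(hH(s_i,s_j)\big)_{i,j=1}^n,\qquad h=1/n,\quad s_i=(i-\tfrac12)h.
\end{align}
This is the Galerkin matrix for box functions, evaluated by the midpoint rule. The values $\sigma_k^{(n)}$ in its singular value decomposition (SVD) stand in for the values $\mu_k$ in the singular value expansion (SVE) of $H$.

Renaut, Horst, Wang, Cochran and Hansen \cite{RHWCH} made this the basis of an algorithm. The numerical rank and the Tikhonov parameter are computed for a small $n$ and then used on a fine grid. They showed that both converge as $n\to\infty$ for fixed precision and noise level, and left open how to tell that a resolution is sufficient. Their analysis rests on the estimate $0\le\mu_k-\sigma_k^{(n)}\le\Delta^{(n)}$ for exact Galerkin matrices \cite{hansen88}, where $\Delta^{(n)}$ is the $L^2$ error in the kernel. For box functions $\Delta^{(n)}$ is of order $1/n$, so a singular value of size $\epsilon$ is certified only when $n$ is of order $1/\epsilon$. Their experiments nevertheless follow the spectrum down to $10^{-15}$ with a few hundred points or fewer.

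Other known results do not locate the true threshold. Widom \cite{widom} found the asymptotics of $\log\mu_k$ for rapidly decaying Fourier transforms, and nonasymptotic bounds are given in \cite{GG}. Upper bounds for the singular values of sampled analytic kernels appear in \cite{belkin,webb}. For the sinc kernel, \cite{BBK} bounds the discrete eigenvalues from above by a constant times the continuous ones. Two-sided relative bounds, such as those of \cite{KO} for Galerkin methods and \cite{braun} for random points, are informative when the discretization nearly preserves the norm on the span of the leading singular functions. For analytic kernels one is led to polynomials of degree proportional to $k$, for which equally spaced sampling is stable only if $n$ is at least of order $k^2$ \cite{CR,APS}. When $k$ is proportional to $n$, constrained potential theory describes related extremal problems on a logarithmic scale \cite{rakhmanov,BG}. The effect of coarsening by averaging on the error of the solution is treated in \cite{GJ}.

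Here we find the threshold, and the behaviour at the threshold, for positive definite convolution kernels whose Fourier transform is continuous, positive and asymptotic to $C_0|\xi|^\gamma e^{-d|\xi|}$, $|\gamma|<1$. The main test problem of \cite{RHWCH} is of this type. We prove
\begin{align}\label{law}
\lim_{n\to\infty}\ \sup_{k\ge1}\ \left|\frac{\sigma_k^{(n)}}{\mu_k}-\exp\Big(-c_d\frac{k^3}{n^2}\Big)\right|=0,
\end{align}
with $c_d$ given in \eqref{constants}. Thus the singular values are already correct for $k^{3/2}\ll n\ll k^2$, where polynomial sampling is unstable. The scale $k^3/n^2$ can be anticipated from the factor $\prod_{j\le k}(1-j^2/n^2)$ in the norms of the discrete Chebyshev polynomials \cite[Section 2.8]{szego}, but we have no such formula for these kernels. Instead, a Cayley transform turns sampling into a change of phase from $z$ to $2n\arctan(z/2n)$. At frequencies of order $k$ the change is of order $k^3/n^2$, and its effect on one singular value can be computed. For the Fourier transform $\exp(-d|\xi|^\alpha)$, $0<\alpha<1$, and $k\le(1-\delta)n$, we obtain a corresponding law, which has a transition at $\alpha=1/2$.

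The instability of sampling does affect the regularization parameter. For the kernels in \eqref{law} and the $\chi^2$ principle at noise level $\zeta$, in the setting of section~\ref{sec:chi}, the threshold over all square integrable sources is $\log^2(1/\zeta)$. There is consequently a range of resolutions in which the coarse problem has the right spectrum and gives the wrong parameter.

Section~\ref{sec:back} contains the definitions and the classical results that we use. Sampling is reduced to a change of weights in section~\ref{sec:phase}, the effect of weights is found in section~\ref{sec:szego}, and \eqref{law} is proved in section~\ref{sec:main}. More slowly decaying symbols are treated in section~\ref{sec:slow}, and the parameter in section~\ref{sec:par}. The results are applied to problem \texttt{gravity} in section~\ref{sec:prac}, and section~\ref{sec:conc} lists what remains open.

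\subsection{Notation}
Vectors in $\R^n$ are bold, and a superscript $(n)$ refers to the grid with $n$ points. Singular values decrease with their index, which starts at $1$, and $\sigma_k^{(n)}=0$ for $k>n$. Those of an operator $T$ are $\sigma_k(T)$, and $X\otimes Y$ is the operator $F\mapsto\lra{F,Y}X$. We use $\hat u(\xi)=(2\pi)^{-1/2}\int u(x)e^{\ii\xi x}dx$. The Hardy spaces of the upper half plane are $H^p$, and $P_+$ is the orthogonal projection of $L^2(\R)$ onto $H^2$. The Hilbert transform $\tilde\psi$ is normalized so that $\psi+\ii\tilde\psi$ is analytic in the upper half plane. We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$. Positive constants $c$ and $C$ may change from line to line.

\section{Background Material}\label{sec:back}
\subsection{Convolution kernels}
For an even, positive, integrable function $W$, called the symbol, let
\begin{align}\label{kernel}
H(s,t)=\frac1{2\pi}\int_\R W(\xi)e^{\ii\xi(s-t)}d\xi .
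\end{align}
Then $\Hc$ and $A^{(n)}$ are positive definite, so their singular values are their eigenvalues. For fixed $k$ we have $\sigma_k^{(n)}\to\mu_k>0$, because $A^{(n)}$ represents a piecewise constant kernel that tends uniformly to $H$.

\begin{definition}[Exponential Symbol]\label{def:exp}
The symbol $W$ is exponential if it is even, positive and continuous, and $W(\xi)\sim C_0|\xi|^\gamma e^{-d|\xi|}$ as $|\xi|\to\infty$, where $C_0>0$, $d>0$ and $|\gamma|<1$.
\end{definition}
Examples are the kernels $(d^2+(s-t)^2)^{-\beta}$ with $1/2<\beta<2$, for which $\gamma=\beta-1$, and $\operatorname{sech}(\pi(s-t)/2d)$. Put $m=\tanh(\pi/2d)$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $m$ and $\sqrt{1-m^2}$, and let $\sn$, $\cn$, $\dn$ have modulus $m$. Define
\begin{align}\label{constants}
\rho=\exp\frac{\pi K'}{2K},\qquad \omega_1=\frac{\pi^2}{2Kd},\qquad\omega_2=\frac{\omega_1}m,\qquad
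c_d=\frac{d\,\omega_1\omega_2^2}{24K}=\frac{\pi^6}{192\,d^2m^2K^4}.
\end{align}

\subsection{Numerical rank and the $\chi^2$ principle}\label{sec:chi}
As in \cite{RHWCH}, the numerical ranks at precision $\epsilon$ are
\[
p^{(n)}=\#\{k:\sigma_k^{(n)}>\epsilon\},\qquad p^*=\#\{k:\mu_k>\epsilon\}.
\]
For a real source $f\in L^2(0,1)$ the exact coarse data are $b_i=\sqrt h\,g(s_i)$. The observed data are $\bo b+\bo e$ with $\bo e\sim\mathcal N(0,\zeta^2I)$. Let $\beta_k$ be the coefficients of $\bo b+\bo e$ in the singular vectors of $A^{(n)}$, and let $q(\lambda,\sigma)=\sigma^2/(\sigma^2+\lambda^2)$. The $\chi^2$ principle \cite{MR}, in the truncated form of \cite{RHWCH}, takes for $\lambda^{(n)}$ the root of
\begin{align}\label{chi}
C_{\rm T}(\lambda):=\sum_{k\le p^{(n)}}\big(1-q(\lambda,\sigma_k^{(n)})\big)\beta_k^2=\zeta^2p^{(n)} .
\end{align}
The left side increases from $0$, and we put $\lambda^{(n)}=\infty$ if there is no root. The continuous parameter $\lambda^*$ is defined in the same way from $\mu_k$, $p^*$ and the SVE coefficients of $g$, perturbed by independent $\mathcal N(0,\zeta^2)$ errors. The variance is the same at both resolutions, as in the convergence theorem of \cite{RHWCH}. Without noise and truncation the two functionals become
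\[
J^{(n)}(\lambda)=\min_{\bo x}\{\|A^{(n)}\bo x-\bo b\|^2+\lambda^2\|\bo x\|^2\},\qquad
J^*(\lambda)=\min_{u}\{\|\Hc u-g\|^2+\lambda^2\|u\|^2\}.
\]

\subsection{Model spaces and classical results}
For an inner function $\Theta$ the model space is $\Kc_\Theta=H^2\cap\Theta\overline{H^2}$. The orthogonal projection onto it is $P_+-\Theta P_+\bar\Theta$. In particular $\Kc_{e^{\ii z}}=\{\hat u:u\in L^2(0,1)\}$. For a bounded function $V\ge0$ and a closed subspace $\mathcal Y\subset L^2(\R)$ with projection $P$, put $\sigma_k(V,\mathcal Y)=\sigma_k(V^{1/2}PV^{1/2})$. This is the $k$th max--min value of $\int V|F|^2/\int|F|^2$ on $\mathcal Y$. Replacing $V$ by $V'$ changes it by at most $\sup|V-V'|$.

For an integrable $b\ge0$ on $[-\pi,\pi]$, let $T(b)$ be the Toeplitz matrix of its Fourier coefficients and let $G(b)=\exp(\frac1{2\pi}\int\log b)$. We quote the following.

\begin{theorem}[Classical Results]\label{classical}\leavevmode
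\begin{enumerate}
\item\label{c:leg} \cite[Theorems 7.3.3, 8.21.1, 8.21.2]{szego} The orthonormal Legendre polynomials satisfy
\[
\sqrt{\sin\vartheta}\,p_j(\cos\vartheta)-\sqrt{2/\pi}\,\cos\big((j+\tfrac12)\vartheta-\tfrac\pi4\big)\to0
\]
boundedly on $(0,\pi)$. Locally uniformly for $y\notin[-1,1]$, with $\Phi=y+\sqrt{y^2-1}$ and $|\Phi|>1$, we have $\Phi^{-j}p_j(y)\to\pi^{-1/2}(1-\Phi^{-2})^{-1/2}$.
\item\label{c:sz} \cite{GS} The $N$th root of the leading $N\times N$ minor of $T(b)$ tends to $G(b)$.
\item\label{c:cl} \cite{clark}, \cite[Theorem 22]{dB} Let $\Theta$ be nonconstant, inner and meromorphic in the plane. For all but at most one unimodular $c$, the map $F\mapsto\big(F(t)\sqrt{2\pi/|\Theta'(t)|}\big)_{\Theta(t)=c}$ is unitary from $\Kc_\Theta$ onto $\ell^2$.
\item\label{c:cr} \cite{CR} A polynomial $p$ of degree $N\le n/2$ satisfies $\sup_{[0,1]}|p|\le Ce^{CN^2/n}\max_i|p(s_i)|$.
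\end{enumerate}
\end{theorem}
Statement~\ref{c:cr} is proved in \cite{CR} for the interval $[s_1,s_n]$. Extension to $[0,1]$ costs a factor $e^{CN/\sqrt n}$, which the bound absorbs.

\section{Theoretical Results}
\subsection{Sampling as a change of phase}\label{sec:phase}
Put
\[
\theta(z)=2n\arctan\frac z{2n},\qquad W_n(\xi)=\sum_{l\in\mathbb Z}W(\xi+2\pi nl).
\]
The function $e^{\ii h\theta}=(1+\ii z/2n)/(1-\ii z/2n)$ is a Blaschke factor, so $e^{\ii\theta}$ is inner.

\begin{lemma}\label{lem:cayley}
We have $\mu_k=\sigma_k(W,\Kc_{e^{\ii z}})$ and $\sigma_k^{(n)}=\sigma_k(W_n\circ\theta,\Kc_{e^{\ii\theta}})$. Moreover, if $\Theta$ is inner and $M$, $1/M$, $\Theta\bar M$ belong to $H^\infty$, then $\Theta\bar M/M$ is inner and
\begin{align}\label{BS}
\Kc_{\Theta\bar M/M}=M^{-1}\Kc_\Theta .
\end{align}
\end{lemma}
\begin{proof}
The first identity follows from $\lra{\Hc u,u}=\int W|\hat u|^2$. For $\bo x\in\mathbb C^n$ put $X(\xi)=\sqrt{h/2\pi}\sum_{j=0}^{n-1}x_{j+1}e^{\ii jh\xi}$. Then $\bo x^*A^{(n)}\bo x=\int W_n|X|^2$ and $\|\bo x\|^2=\int|X|^2$, with integrals over $[-\pi n,\pi n]$. Substitute $\xi=\theta(z)$, so that $d\xi=|1-\ii z/2n|^{-2}dz$. The functions $X(\theta(z))/(1-\ii z/2n)$ are the polynomials of degree less than $n$ divided by $(z+2n\ii)^n$, and these form $\Kc_{e^{\ii\theta}}$. This proves the second identity.

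The function $\Theta\bar M/M$ lies in $H^\infty$ and is unimodular on $\R$. The conditions $F\in H^2$ and $\bar\Theta MF/\bar M\in\overline{H^2}$ are equivalent to $MF\in H^2$ and $\bar\Theta MF\in\overline{H^2}$, which gives \eqref{BS}.
\end{proof}

Identity \eqref{BS} is the device behind the Bernstein--Szeg\H o weights \cite{szego}. We use it to imitate the phase $\theta$ with exponential accuracy.

\begin{lemma}[Removal of the Grid]\label{lem:transfer}
Fix a real even $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-20,20]$. Let the integers $R$ and $n$ tend to infinity with $R^3/n^2$ bounded, and put $\psi(z)=(\theta(z)-z)\chi(z/R)$. There are functions $M$, with $|M|$ even and $|M|^2=(1+o(1))e^{\tilde\psi}$ uniformly on $\R$, such that
\[
\big|\sigma_k(V,\Kc_{e^{\ii\theta}})-\sigma_k(V,M^{-1}\Kc_{e^{\ii z}})\big|\le C2^{-R}\sup V
\]
for all $k$ and all bounded $V\ge0$ vanishing outside $[-R,R]$.
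\end{lemma}
\begin{proof}
We have $\theta(z)-z=-z^3/(12n^2)+O(|z|^5/n^4)$ for complex $|z|\le n$. Hence the functions $\psi(R\,\cdot)$ have a common compact support, are bounded in $C^2$, and extend from $(-20,20)$ to uniformly bounded analytic functions on the disc of radius $20$. Put
\[
M_0=\exp\big(-\tfrac\ii2(\psi+\ii\tilde\psi)\big),\qquad\text{so that}\qquad |M_0|^2=e^{\tilde\psi},\quad\bar M_0/M_0=e^{\ii\psi}.
\]
Then $M_0$ and $1/M_0$ are uniformly bounded in $H^\infty$, and $|M_0'|\le C/R$ on $\R$. The Cauchy integral $\frac1{\pi\ii}\int\psi(t)(t-z)^{-1}dt$, which represents $\psi+\ii\tilde\psi$, is uniformly bounded in both half planes and jumps by $2\psi$. Therefore $M_0$ continues analytically to $|z|<20R$, with a uniform bound.

Let $M=M_0*\kappa$, where
\[
\kappa(y)=\frac{\sin(3y/4)}{\pi y}\left(\frac{\sin(y/4R)}{y/4R}\right)^R .
\]
The Fourier multiplier of $\kappa$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Thus convolution with $\kappa$ reproduces polynomials of degree less than $R$, and $M$ has spectrum in $[0,1]$. So $M$ and $e^{\ii z}\bar M$ lie in $H^\infty$. Since $\int|y\kappa(y)|dy\le C\sqrt R$, we have $|M-M_0|\le C/\sqrt R$ on $\R$, and hence in the upper half plane. This gives $1/M\in H^\infty$ for large $R$, and the formula for $|M|^2$. As $\psi$ is odd and $\kappa$ is even, $M(-x)=\overline{M(x)}$.

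Fix $x\in[-R,R]$ and let $P$ be the Taylor polynomial of $M_0$ at $x$ of degree $R-1$. Cauchy's estimates on the disc of radius $19R$ give
\[
|(M_0-P)(x-y)|\le
\begin{cases}C(8/19)^R,&|y|\le8R,\\ C(|y|/8R)^{R-1},&|y|>8R.\end{cases}
\]
Now $(M-M_0)(x)=\int\kappa(y)(M_0-P)(x-y)\,dy$, while $\int|\kappa|\le C\log R$ and $|\kappa(y)|\le|y|^{-1}(4R/|y|)^R$. It follows that $|M(x)-M_0(x)|\le C2^{-R}$.

The inner function $\Theta=e^{\ii z}\bar M/M$ is therefore within $C2^{-R}$ of $e^{\ii(z+\psi)}=e^{\ii\theta}$ on $[-R,R]$. The operators $V^{1/2}(P_+-\Theta P_+\bar\Theta)V^{1/2}$ for these two inner functions differ in norm by at most $C2^{-R}\sup V$. Apply \eqref{BS}.
\end{proof}

\subsection{A Szeg\H o formula for a single singular value}\label{sec:szego}
In this section $W$ is exponential. We show that bounded weights act on the $k$th singular value through their geometric means. Formulas of this kind for embeddings of spaces of analytic functions go back to Parfenov \cite{parfenov}. Here the weights are Fourier multipliers that vary with $k$. We begin with an abstract estimate.

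\begin{lemma}\label{lem:graded}
Let $\rho>1$ and let $b_1,b_2\ge0$ be even and integrable on $[-\pi,\pi]$. There are numbers $t_l=t_l(b_1,b_2)$, $l\ge0$, with
\begin{align}\label{graded}
\inf_l\rho^{2l}t_l^2\le G(b_1)G(b_2)
\end{align}
and the following property. Let $X_j,Y_j$, $j\ge0$, be vectors that depend on a parameter $k$, with $\|X_j\|+\|Y_j\|\le C(1+j)$. Suppose that their Gram matrices tend entrywise to $T(b_1)$ and $T(b_2)$ as $k\to\infty$. Then $\sigma_{l+1}(\sum_j\rho^{-j}X_j\otimes Y_j)\to t_l$.
\end{lemma}
\begin{proof}
Let $Z$ be the sum formed with $X_j=b_1^{1/2}e^{\ii j\vartheta}$ and $Y_j=b_2^{1/2}e^{\ii j\vartheta}$ in $L^2(d\vartheta/2\pi)$, and put $t_l=\sigma_{l+1}(Z)$. The tails of all the sums are uniformly small in norm, and the singular values of a partial sum are continuous functions of the two Gram matrices. This proves the convergence.

The product $t_0\cdots t_{N-1}$ is the norm of the $N$th exterior power of $Z$. Hence
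\[
t_0\cdots t_{N-1}\le\rho^{-N(N-1)/2}\sum_{S}\rho^{-e(S)}\|X_S\|\,\|Y_S\|,\qquad e(S)=\sum_{j\in S}j-\frac{N(N-1)}2 .
\]
Here $S$ runs over sets of $N$ nonnegative integers, and $X_S$, $Y_S$ are wedge products. The displacements of the elements of $S$ from $0,\dots,N-1$ form a partition of $e(S)$. So at most $\exp(C\sqrt r)$ sets have $e(S)=r$. Each of them consists of at most $1+\sqrt{2r}$ runs of consecutive integers, because different runs have different displacements.

The norm of $X_S$ is at most the product of the norms of the wedge products over the runs, and the squares of these norms are leading minors of $T(b_1)$. By Theorem~\ref{classical}, statement~\ref{c:sz}, for each $\eta>0$,
\[
\|X_S\|^2\le C_\eta^{1+\sqrt{2r}}(G(b_1)+\eta)^N ,
\]
and similarly for $Y_S$. The factor $\rho^{-r}$ makes the sum over $r$ converge. Thus
\[
\prod_{l<N}\rho^{2l}t_l^2\le C'_\eta\,(G(b_1)+\eta)^N(G(b_2)+\eta)^N.
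\]
Take $N$th roots, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

Call a sequence of even functions $w_k$ \emph{admissible}, with limit $w$, if $c\le w_k\le C$ and if, outside some finite set, $w$ is continuous and $w_k\to w$ locally uniformly. For $|\vartheta|<\pi$ put
\[
\Omega_1(\vartheta)=\omega_1\sn(2K|\vartheta|/\pi),\qquad\Omega_2(\vartheta)=\omega_2/\sn(2K|\vartheta|/\pi).
\]
Translation does not change $|\hat u|$, so we may work on $I=[-\frac12,\frac12]$.

\begin{lemma}\label{lem:basis}
There are real functions $e_j\in L^2(\R)$, $j\ge0$, such that the $u_j=e_j1_I$ form an orthonormal basis of $L^2(I)$ with the following property. Let $w_k$ be admissible, and put $V_k(\xi)=W(\xi)w_k(\xi/k)/(C_0k^\gamma)$ and $b=w(\Omega_1)\Omega_1^\gamma$. The vectors
\[
x_j=\rho^{j+1/2}V_k^{1/2}\hat u_j,\qquad x_j^*=\rho^{-j-1/2}V_k^{-1/2}\hat e_j,\qquad y_j=w_k(\cdot/k)^{1/2}\hat u_j
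\]
have squared norms at most $C(1+|j-k|)$. In each of the three families, the inner product of the members with indices $k+l$ and $k+l'$ converges as $k\to\infty$, for fixed integers $l,l'$. The limits are the Fourier coefficients of index $l-l'$ of $b$, $1/b$ and $w(\Omega_2)$, respectively.
\end{lemma}
Both $b$ and $1/b$ are integrable, since $|\gamma|<1$.
\begin{proof}
\emph{The basis.} The relations
\[
\tanh(\pi z/d)=m\sn t,\qquad\varphi(z)=\sin(\pi t/2K)
\]
define a conformal map $\varphi$ of the strip $|\operatorname{Im}z|<d/2$ onto the ellipse with foci $\pm1$ and sum of semi-axes $\rho$. Indeed, the upper halves of both domains correspond to the rectangle $|\operatorname{Re}t|<K$, $0<\operatorname{Im}t<K'$. The map is analytic on the closed strip and takes $I$ increasingly onto $[-1,1]$. Put $e_j=p_j(\varphi)\sqrt{\varphi'}$. A change of variable shows that the $u_j$ form an orthonormal basis.

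Let $\Phi=\varphi+\sqrt{\varphi^2-1}$. Write $\Phi(x\pm\ii d/2)=\rho e^{\pm\ii\vartheta_1(x)}$ for $x\in\R$, and $\varphi(x)=\cos\vartheta_2(x)$ for $x\in I$. Both angles equal $\frac\pi2-\frac\pi{2K}\operatorname{Re}t$ and decrease from $\pi$ to $0$. From $dt/dz=\pi\dn t/(d\,m\cn t)$ we obtain
\begin{align}\label{freq}
-\vartheta_1'=\Omega_1(\vartheta_1)=\frac{\omega_1}{\sqrt{1+(1-m^2)\sinh^2(\pi x/d)}},\qquad-\vartheta_2'=\Omega_2(\vartheta_2).
\end{align}
In particular $|\vartheta_1'|$ is comparable to $e^{-\pi|x|/d}$, and $|\vartheta_1''|\le C|\vartheta_1'|$.

\emph{Oscillating functions.} Let $\vartheta$ be $\vartheta_1$ or $\vartheta_2$, and let $F_k=a_ke^{\ii k\vartheta}$ with $a_k\to a$ in $L^2$. For real $t$,
\[
\int e^{\ii t\xi/k}|\hat F_k|^2d\xi=\int F_k(x-t/k)\overline{F_k(x)}\,dx\to\int e^{-\ii t\vartheta'}|a|^2dx .
\]
By L\'evy's continuity theorem, the image of $|\hat F_k|^2d\xi$ under $\xi\mapsto\xi/k$ tends weakly to the image of $|a|^2dx$ under $-\vartheta'$. The limit has no atoms and lives on $(0,\infty)$. So negative frequencies are negligible. If $F_k^\circ$ is a second such sequence, with limiting amplitude $a^\circ$, polarization gives
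\begin{align}\label{wkb}
\int_0^\infty w_k(\xi/k)\hat F_k\overline{\hat F_k^\circ}\,d\xi\to\int w(-\vartheta')\,a\overline{a^\circ}\,dx .
\end{align}

\emph{The family $y_j$.} These vectors are bounded. By Theorem~\ref{classical}, statement~\ref{c:leg}, $u_j$ is, up to $o(1)$ in $L^2$, the sum of $(|\vartheta_2'|/2\pi)^{1/2}e^{\ii((j+1/2)\vartheta_2-\pi/4)}$ and its conjugate. The conjugate is negligible at positive frequencies. Since the functions are real and the weights are even, each inner product in the lemma is twice the real part of the integral over $\xi>0$. By \eqref{freq} and \eqref{wkb},
\[
\lra{y_{k+l},y_{k+l'}}\to\frac1\pi\int_0^\pi w(\Omega_2(\vartheta))\cos((l-l')\vartheta)\,d\vartheta .
\]

\emph{The families $x_j$ and $x_j^*$.} Define
\[
e_j^\sharp(z)=\frac{\sqrt{\varphi'(z)}}{2\pi\ii}\int_{-1}^1\frac{p_j(t)\,dt}{\varphi(z)-t}.
\]
This function is analytic in the closed strip outside $I$, and its boundary value from below on $I$ exceeds that from above by $u_j$. Put
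\[
F_j(x)=\rho^{j+1/2}e_j^\sharp(x-\ii d/2),\qquad F_j^*(x)=\rho^{-j-1/2}e_j(x+\ii d/2).
\]
Both $e_j$ and $e_j^\sharp$ decay exponentially along the strip. Moving the contours to its boundary gives
\begin{align}\label{contour}
\rho^{j+1/2}\hat u_j(\xi)=e^{d\xi/2}\hat F_j(\xi)+e^{-d\xi/2}\overline{\hat F_j(-\xi)},\qquad
\rho^{-j-1/2}\hat e_j(\xi)=e^{-d\xi/2}\hat F_j^*(\xi).
\end{align}
By orthogonality and Theorem~\ref{classical}, statement~\ref{c:leg},
\[
p_j(y)\int_{-1}^1\frac{p_j(t)\,dt}{y-t}=\int_{-1}^1\frac{p_j(t)^2dt}{y-t}\to\frac1{\sqrt{y^2-1}} .
\]
This limit and that of $\Phi^{-j}p_j$ hold uniformly near the boundary of the ellipse, and so may be differentiated there. Since $2\varphi'=(1-\Phi^{-2})\Phi'$, each of $F_j$ and $F_j^*$ has the form $a_je^{\ii j\vartheta_1}$, where $a_j$ tends pointwise to a function $a$ and
\[
|a_j|+|a_j'|\le C|\vartheta_1'|^{1/2},\qquad|a|^2=|\vartheta_1'|/2\pi .
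\]

Let $F$ be either function, with $j\ge1$. Then $\|F\|\le C$ and $\|F'\|\le Cj$. For $Y\ge1$ put $r=a_j/(Y+\ii j\vartheta_1')$. We have
\[
F=(\partial_x+Y)(re^{\ii j\vartheta_1})-r'e^{\ii j\vartheta_1},\qquad
\|r\|^2+\|r'\|^2\le C\int\frac{|\vartheta_1'|\,dx}{Y^2+j^2\vartheta_1'^2}\le\frac C{jY}.
\]
Hence $\int_{-Y}^Y|\hat F|^2\le CY/j$. Summing over dyadic $Y$ for negative powers, and using $\|F'\|\le Cj$ for positive powers, we find
\begin{align}\label{moments}
\int(1+|\xi|)^{s}|\hat F|^2d\xi\le C_s(1+j)^{s},\qquad|s|<1 .
\end{align}
This also holds for $j=0$.

The weight $V_k(\xi)e^{d|\xi|}$ is comparable to $((1+|\xi|)/k)^\gamma$. By \eqref{contour} and \eqref{moments}, the squared norms of $x_j$ and $x_j^*$ are at most $C((1+j)/k)^{\pm\gamma}\le C(1+|j-k|)$. In the variable $\xi/k$ the weight tends to $w(\xi)|\xi|^\gamma$, locally uniformly outside a finite set. Estimate \eqref{moments} with $|\gamma|<|s|<1$ gives uniform integrability for this weight and for its reciprocal. So \eqref{wkb} holds for both, and the term with $\hat F_j(-\xi)$ in \eqref{contour} is negligible for $\xi>0$. The limits now follow as for $y_j$.
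\end{proof}

Let $\nu_1$ and $\nu_2$ be the distributions of $\pm\Omega_1(\vartheta)$ and $\pm\Omega_2(\vartheta)$ for a uniform angle and a uniform sign. By the definition of $\sn$, their densities are the restrictions of $|\Rc|$ to $|\xi|<\omega_1$ and to $|\xi|>\omega_2$, where
\begin{align}\label{R}
\Rc(z)=\frac{\omega_2}{2K\sqrt{(\omega_1^2-z^2)(\omega_2^2-z^2)}} .
\end{align}

\begin{prop}\label{prop:szego}
Let $w_k$ and $v_k$ be admissible with limits $w$ and $v$. Let $\Lambda_k$ be the $(k+1)$st max--min value on $L^2(I)$ of
\[
\int W(\xi)w_k(\xi/k)|\hat u|^2d\xi\Big/\int v_k(\xi/k)|\hat u|^2d\xi .
\]
Then
\[
\Lambda_k\sim C_0k^\gamma\rho^{-2k-1}\exp\Big(\int\log\big(w(\xi)|\xi|^\gamma\big)d\nu_1-\int\log v\,d\nu_2\Big).
\]
\end{prop}
\begin{proof}
Write $v_k$ for $v_k(\cdot/k)$, and put $y_j^\pm=v_k^{\pm1/2}\hat u_j$ and $b_0=v(\Omega_2)$. Let $T$ map $F=v_k^{1/2}\hat u$, $u\in L^2(I)$, to $\rho^{k+1/2}V_k^{1/2}\hat u$. We must show that $\sigma_{k+1}(T)^2\to G(b)/G(b_0)$. By Plancherel's theorem,
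\begin{align}\label{coef}
\lra{u,u_j}=\lra{F,y_j^-}=\rho^{j-k}\lra{TF,x_j^*}.
\end{align}

Fix $l\ge0$. The first equality gives $T=\sum_j\rho^{k-j}x_j\otimes y_j^-$ on the domain of $T$. The terms with $j<k-l$ have total rank at most $k-l$. So $\sigma_{k+1}(T)$ is at most the $(l+1)$st singular value of the remaining sum. Lemmas~\ref{lem:graded} and \ref{lem:basis} give
\[
\limsup_k\sigma_{k+1}(T)\le\rho^lt_l(b,1/b_0).
\]

For the other direction put $Z=\sum_{j\le k+l}\rho^{j-k}y_j^+\otimes x_j^*$. By \eqref{coef}, $ZT$ is the identity on the span of $y_0^+,\dots,y_{k+l}^+$. Hence
\[
1\le\sigma_{k+l+1}(ZT)\le\sigma_{l+1}(Z)\,\sigma_{k+1}(T).
\]
Number the terms of $Z$ downwards from $j=k+l$, continuing with zero vectors. The same lemmas give $\sigma_{l+1}(Z)\to\rho^lt_l(b_0,1/b)$. Now optimize both bounds over $l$, using \eqref{graded}.
\end{proof}

The choice $w_k=v_k=1$ gives a constant $C_1>0$ for which
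\begin{align}\label{mu}
\mu_k\sim C_1k^\gamma\rho^{-2k}.
\end{align}
The exponential rate is that of Widom \cite{widom}.

\subsection{Relative convergence of the SVD to the SVE}\label{sec:main}
\begin{theorem}[Resolution of the Spectrum]\label{thm:main}
Let $H$ have an exponential symbol, and let $c_d$ be given by \eqref{constants}. Then
\[
\lim_{n\to\infty}\ \sup_{k\ge1}\ \left|\frac{\sigma_k^{(n)}}{\mu_k}-\exp\Big(-c_d\frac{k^3}{n^2}\Big)\right|=0 .
\]
\end{theorem}
\begin{proof}
Fixed $k$ was dealt with in section~\ref{sec:back}. By passing to subsequences, it suffices to show that $\sigma_{k+1}^{(n)}/\mu_{k+1}\to e^{-c_d\tau}$ whenever $k\to\infty$ and $k^3/n^2\to\tau\in[0,\infty]$.

\emph{Finite $\tau$.} Let $R=R_0k$, where the integer $R_0\ge\omega_2$ is so large that $2^{-R}$ and $\sup_{|\xi|\ge R/2}W$ are $o(\mu_{k+1})$. This is possible by \eqref{mu}. Put $V=(W\circ\theta)1_{[-R,R]}$. Since $n/k\to\infty$, we have $|W_n\circ\theta-V|=o(\mu_{k+1})$ uniformly on $\R$. Lemmas~\ref{lem:cayley} and \ref{lem:transfer} give
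\[
\sigma_{k+1}^{(n)}=\sigma_{k+1}\big(V+W1_{|z|>R},\ M^{-1}\Kc_{e^{\ii z}}\big)+o(\mu_{k+1}).
\]
The first term on the right is the number $\Lambda_k$ of Proposition~\ref{prop:szego} for
\[
v_k(\xi)=|M(k\xi)|^{-2},\qquad
w_k(\xi)=v_k(\xi)\times\begin{cases}W(\theta(k\xi))/W(k\xi),&|\xi|\le R_0,\\1,&|\xi|>R_0.\end{cases}
\]
The functions $\psi(k\xi)$ tend in $C^2$ to $\psi_0(\xi)=-\tau\xi^3\chi(\xi/R_0)/12$. Hence both sequences are admissible, with $\log v=-\tilde\psi_0$ and, by Definition~\ref{def:exp}, $\log(w/v)=d\tau|\xi|^3/12$ for $|\xi|<R_0$. The proposition yields
\[
\log\frac{\sigma_{k+1}^{(n)}}{\mu_{k+1}}\to E:=\frac{d\tau}{12}\int|\xi|^3d\nu_1-\int\tilde\psi_0\,d(\nu_1-\nu_2).
\]

Take the branch of \eqref{R} in the upper half plane that is positive on $(-\omega_1,\omega_1)$. It belongs to $H^p$ for $1<p<2$. Its real part on $\R$ is the density of $\nu_1-\nu_2$. Its imaginary part is $\operatorname{sign}(\xi)|\Rc(\xi)|$ for $\omega_1<|\xi|<\omega_2$, and is zero elsewhere. The Hilbert transform is skew-adjoint, so
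\[
-\int\tilde\psi_0\,d(\nu_1-\nu_2)=\int\psi_0\operatorname{Im}\Rc\,d\xi=-\frac\tau{12}\int\xi^3\operatorname{Im}\Rc\,d\xi .
\]
Put $S=(\omega_1^2+\omega_2^2)/2$. In the variable $\xi^2$ both integrals are elementary:
\[
\int\xi^3\operatorname{Im}\Rc\,d\xi=\frac{\omega_2}{2K}\,\pi S,\qquad
\int|\xi|^3d\nu_1=\frac{\omega_2}{2K}\Big(2S\operatorname{artanh}\frac{\omega_1}{\omega_2}-\omega_1\omega_2\Big).
\]
Since $2\operatorname{artanh}m=\pi/d$, the terms containing $S$ cancel. Thus $E=-\tau d\,\omega_1\omega_2^2/(24K)=-c_d\tau$.

\emph{Infinite $\tau$.} Put $g_s(\xi)=(W(\xi)/2\pi)^{1/2}e^{\ii s\xi}$. The nonzero eigenvalues of $A^{(n)}$ are those of $B_n=h\sum_ig_{s_i}\otimes g_{s_i}$. The grid with $Nn$ points is a union of $N$ translates of the grid with $n$ points. So $B_{Nn}$ is the mean of $N$ operators unitarily equivalent to $B_n$. All of them have trace $H(0,0)=\sum_j\mu_j$, and the sum of the $k$ largest eigenvalues is a convex function of the operator. Therefore
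\begin{align}\label{tails}
\sum_{j>k}\sigma_j^{(n)}\le\sum_{j>k}\sigma_j^{(Nn)},\qquad\sum_{j>k}\sigma_j^{(n)}\le\sum_{j>k}\mu_j ,
\end{align}
where the second inequality follows from the first as $N\to\infty$.

Now let $k^3/n^2\to\infty$ and fix $0<\tau'<\infty$. Choose integers $N$ with $k^3/(Nn)^2\to\tau'$. By \eqref{tails}, for each $l$,
\[
\sigma_{k+1}^{(n)}\le l\,\sigma_{k+1}^{(Nn)}+\sum_{j>k+l}\mu_j .
\]
The finite case and \eqref{mu} give $\limsup\sigma_{k+1}^{(n)}/\mu_{k+1}\le le^{-c_d\tau'}+C\rho^{-2l}$. Let $\tau'\to\infty$, and then $l\to\infty$.
\end{proof}

\begin{remark*}
The theorem also holds for the exactly integrated Galerkin matrix with box functions. In that case $W$ is multiplied by $(\sin(h\xi/2)/(h\xi/2))^2$ before it is periodized. This factor is $1+o(1)$ on $[-R,R]$, which settles finite $\tau$. It is at most $1$, which settles infinite $\tau$.
\end{remark*}

\begin{corollary}[Numerical Rank]\label{cor:rank}
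Let $H$ have an exponential symbol, and let $\epsilon\to0$ and $n\to\infty$ along sequences. Then $p^*-p^{(n)}$ is bounded if and only if $\log^{3}(1/\epsilon)/n^2$ is bounded. If $(p^*)^3/n^2\to\tau<\infty$, then
\[
\limsup\Big|p^*-p^{(n)}-\frac{c_d\tau}{2\log\rho}\Big|\le1 .
\]
\end{corollary}
\begin{proof}
By \eqref{mu}, $p^*\sim\log(1/\epsilon)/(2\log\rho)$ and $1<\mu_{p^*}/\epsilon\le\rho^2+o(1)$. Suppose $(p^*)^3/n^2\to\tau\in[0,\infty]$. Theorem~\ref{thm:main} gives $\sigma^{(n)}_{p^*-j}/\mu_{p^*}\to\rho^{2j}e^{-c_d\tau}$ for each fixed integer $j$. This yields the stated bound for finite $\tau$, and $p^*-p^{(n)}\to\infty$ for infinite $\tau$. The first assertion follows by taking subsequences.
\end{proof}

\subsection{More slowly decaying symbols}\label{sec:slow}
Let $W(\xi)=\exp(-d|\xi|^\alpha)$ with $d>0$ and $0<\alpha<1$. Neighbouring singular values now turn out to have ratio close to one, so it is enough to count them with a small error. The \emph{index} of a Hermitian form will mean the largest dimension of a subspace on which the form is positive definite.

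\begin{lemma}\label{lem:count}
Let $\Theta$ be inner and meromorphic in the plane, and let $a>0$. The index of $\int\frac{a^2-z^2}{a^2+z^2}|F|^2dz$ on $\Kc_\Theta$ differs from $\frac1{2\pi}[\arg\Theta]_{-a}^{a}$ by at most an absolute constant.
\end{lemma}
\begin{proof}
Put $\Theta_1=\Theta\,(z-\ii a)/(z+\ii a)$. For $F\in\Kc_\Theta$ the two functions $F(z)(a\pm z)/(z+\ii a)$ lie in $\Kc_{\Theta_1}$, and the form is their inner product. By Theorem~\ref{classical}, statement~\ref{c:cl}, it equals
\[
\sum_{\Theta_1(t)=c}\frac{2\pi}{|\Theta_1'(t)|}\,\frac{a^2-t^2}{a^2+t^2}\,|F(t)|^2 .
\]
On $\Kc_{\Theta_1}$ the index of this sum is the number of nodes in $(-a,a)$. That number is $\frac1{2\pi}[\arg\Theta]_{-a}^a+O(1)$, because $\arg\Theta_1$ is increasing. Finally, $\Kc_\Theta$ has codimension one in $\Kc_{\Theta_1}$.
\end{proof}

For $0\le t<1$ define
\[
I_\alpha(t)=\int_{-1}^1(1-|x|^\alpha)\Big(\frac1{1-x}-\frac{\pi t}2\cot\frac{\pi t(1-x)}2\Big)dx .
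\]
The function $I_\alpha(t)/t^2$ is smooth and positive on $[0,1)$, with value $\pi^2\alpha/(6(1+\alpha))$ at $0$.

\begin{theorem}[Transition at $\alpha=1/2$]\label{thm:slow}
Let $W(\xi)=\exp(-d|\xi|^\alpha)$, $0<\alpha<1$, and fix $0<\delta<1$. Then
\[
\lim_{n\to\infty}\ \max_{k\le(1-\delta)n}\left|\frac{\sigma_k^{(n)}}{\mu_k}-\exp\Big(-\frac{\alpha d^2}\pi(\pi k)^{2\alpha-1}I_\alpha(k/n)\Big)\right|=0 .
\]
In this range of $k$, the ratio thus tends to $1$ uniformly if $\alpha<1/2$. If $\alpha\ge1/2$, it tends to $1$ if and only if $k^{\alpha+1/2}/n\to0$.
\end{theorem}
\begin{proof}
We treat the continuous problem as the case $n=\infty$, with $\theta(z)=z$ and $W_\infty=W$. Let $\omega\to\infty$ with $\omega\le(1-\delta/2)\pi n$, and put $\epsilon=W(\omega)$. All estimates are uniform in $n$. By Lemma~\ref{lem:cayley}, the number $p^{(n)}(\epsilon)$ of singular values above $\epsilon$ is the index on $\Kc_{e^{\ii\theta}}$ of the form with weight $(W_n/\epsilon-1)\circ\theta$. On $[-\pi n,\pi n]$ we have $W\le W_n\le W+o(\epsilon)$.

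\emph{Factoring the weight.} Put $r=\log\omega$. Define $W_-\le W\le W_+$ by replacing $W$ on $[-r,r]$ by $\exp(-dr^\alpha)$ and $\exp(-dr^{\alpha-1}|\xi|)$, respectively. Fix a sign. With $z(\xi)$ the inverse of $\theta$, put
\[
X=\log\frac{W_\pm}\epsilon,\qquad s(\xi)=\frac{z(\omega)^2-z(\xi)^2}{z(\omega)^2+z(\xi)^2},\qquad
\ell=\log\frac{e^X-1}s=\max(X,0)+\ell_0 ,
\]
where $\ell_0=\log((1-e^{-|X|})/|s|)$. We claim that for $|\xi|\le\pi n$,
\begin{align}\label{ell}
|\ell'|+|\ell_0'|\le C\max(|\xi|,r)^{\alpha-1},\qquad|\ell_0|\le C\min(1,\omega^2/\xi^2)\log\omega .
\end{align}
Write $x=|\xi|/\omega$ and $a=\omega/2n\le(1-\delta/2)\pi/2$. Then
\[
s=\frac{\sin(a(1-x))\sin(a(1+x))}{\sin^2a\cos^2ax+\cos^2a\sin^2ax},
\]
with the limit $a\to0$ understood for $n=\infty$. For $x\le2$, the function $\log(s/(1-x))$ and its derivative in $x$ are bounded. In the same range $X/(1-x)$ is comparable to $\omega^\alpha$, and both $X'$ and the logarithmic derivative of $X/(1-x)$ in $\xi$ satisfy the first bound in \eqref{ell}. Also $\log((1-e^{-|X|})/|X|)$ is Lipschitz in $X$ and is $O(\log\omega)$. For $x\ge2$ we have $|X|\ge c|\xi|^\alpha$, while $\log|s|$ is $O(x^{-2})$ and has derivative $O(x^{-3})$ in $x$. These facts give \eqref{ell}.

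If $n<\infty$, extend the even function $\ell$ with period $2\pi n$, and let $\tilde\ell$ be its periodic conjugate. Put $\alpha'=(1+\alpha)/2$. By \eqref{ell},
\[
|\ell(\xi+y)-\ell(\xi)|\le C\min(r^{\alpha-1}|y|,|y|^\alpha)\le Cr^{\alpha-\alpha'}|y|^{\alpha'} .
\]
By Privalov's theorem, which is scale invariant, $\tilde\ell$ satisfies the last bound too.

Fix a function $\kappa_1$ with spectrum in $[-1,1]$, integral $1$ and $\int|\kappa_1(y)|e^{|y|^{\alpha'}}dy<\infty$. The Fourier transform of a suitable Gevrey cutoff has these properties, since $\alpha'<1$. Put $M_0=\exp(-(\ell+\ii\tilde\ell)/2)$ and $M=M_0*\kappa_1$. Since $r^{\alpha-\alpha'}\to0$, dominated convergence shows that $M/M_0\to1$ uniformly on $\R$, and hence in $H^\infty$. Thus $M$ and $1/M$ lie in $H^\infty$, and $M$ has spectrum in $[0,1]$. For finite $n$, this says that $M$ is a polynomial of degree at most $n$ in $e^{\ii h\xi}$ with no zeros in the closed unit disc. In either case \eqref{BS} applies to $\Theta=e^{\ii\theta}$ and $M\circ\theta$.

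\emph{Counting.} The new inner function is meromorphic and has argument $\xi+\tilde\ell(\xi)+o(1)$ at $z(\xi)$, and $\tilde\ell$ is odd. By \eqref{BS} and Lemma~\ref{lem:count}, the form with weight $(s/|M|^2)\circ\theta$ has index $(\omega+\tilde\ell(\omega))/\pi+O(1)$ on $\Kc_{e^{\ii\theta}}$. Here
\[
\tilde\ell(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_{-\pi n}^{\pi n}\ell(\xi)\,\frac1{2n}\cot\frac{\omega-\xi}{2n}\,d\xi ,
\]
with kernel $1/(\omega-\xi)$ if $n=\infty$. The contribution of $\ell_0$ is $O(\log^2\omega)$, by the first bound in \eqref{ell} for $|\xi-\omega|\le1$ and the second elsewhere. Replacing $W_\pm$ by $W$ in $\max(X,0)$ changes the integral by $o(1)$. The index is therefore $N_n(\omega)+O(\log^2\omega)$, where
\[
N_n(\omega)=\frac\omega\pi+\frac{d\,\omega^\alpha}{\pi^2}\left(\int_{-1}^1\frac{1-|x|^\alpha}{1-x}dx-I_\alpha\Big(\frac\omega{\pi n}\Big)\right).
\]
Now $s/|M|^2=(1+o(1))(W_\pm/\epsilon-1)$ uniformly. Using both signs, we find $\eta\to0$ such that
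\begin{align}\label{count}
p^{(n)}((1+\eta)\epsilon)\le N_n(\omega)+C\log^2\omega,\qquad p^{(n)}((1-\eta)\epsilon)\ge N_n(\omega)-C\log^2\omega .
\end{align}

\emph{Inverting.} We may assume $k\to\infty$. Since $N_n'=1/\pi+O(\omega^{\alpha-1})$, the equation $N_n(\omega)=k$ has a solution $\omega^{(n)}=\pi k+O(k^\alpha)$. Apply \eqref{count} at $\omega^{(n)}\pm C'\log^2k$ with $C'$ large. Such a shift changes $W$ by a factor $1+o(1)$. Hence $\sigma_k^{(n)}\sim W(\omega^{(n)})$ and $\mu_k\sim W(\omega^{(\infty)})$. From
\[
N_\infty(\omega^{(n)})-N_\infty(\omega^{(\infty)})=N_\infty(\omega^{(n)})-N_n(\omega^{(n)})
\]
we obtain $\omega^{(n)}-\omega^{(\infty)}\sim(d/\pi)(\pi k)^\alpha I_\alpha(k/n)$. Consequently
\[
\log\frac{\mu_k}{\sigma_k^{(n)}}=(1+o(1))\frac{\alpha d^2}\pi(\pi k)^{2\alpha-1}I_\alpha(k/n)+o(1),
\]
which proves the theorem.
\end{proof}

\subsection{Relative convergence of $\lambda^{(n)}$}\label{sec:par}
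The sufficient condition comes from the standard stability argument for polynomials, which applies to every analytic kernel.

\begin{lemma}\label{lem:poly}
Let $H$ be analytic in a neighbourhood of $[0,1]^2$. There is a constant $C$ such that, for $L\ge1$, $n\ge CL^2$, $\lambda\ge e^{-L}$ and $\eta=L^4/n^2+e^{-L}$,
\[
|\sigma_k^{(n)}-\mu_k|\le C\eta\mu_k+Ce^{-2L},\qquad|J^{(n)}(\lambda)-J^*(\lambda)|\le C\eta\lambda^2\|f\|^2
\]
for all $k$ and all $f\in L^2(0,1)$.
\end{lemma}
\begin{proof}
There is a polynomial kernel $H_r$, of degree $r\le CL$ in each variable, with $|H-H_r|\le e^{-2L}$. On polynomials of degree at most $r$, with the $L^2$ norm, let $Sp=(\sqrt h\,p(s_i))_i$. The error bound for the midpoint rule and Markov's inequality in $L^2$ give
\[
\big|\|Sp\|^2-\|p\|^2\big|\le\frac{h^2}8\int_0^1|(p^2)''|\le Cr^4h^2\|p\|^2 .
\]
So $S^*S=I+O(\eta)$, and $\|S^*S-I\|\le1/2$ when the constant in $n\ge CL^2$ is large. The matrix for $H_r$ is $S\Hc_rS^*$, and its data are $S\Hc_rf$. The least value of $\|\bo x\|^2$ subject to $S^*\bo x=p$ is $\lra{(S^*S)^{-1}p,p}$. For $H_r$, the discrete and continuous singular values therefore agree up to factors $1+O(\eta)$, and so do the functionals $J$.

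Returning to $H$ changes each operator by at most $e^{-2L}$, and the data by at most $e^{-2L}\|f\|$. A minimizer has norm at most $\sqrt J/\lambda$. So $\sqrt J$ changes by at most $C(e^{-L}\sqrt J+e^{-2L}\|f\|)$. Finally, $J^*(\lambda)\le\lambda^2\|f\|^2$.
\end{proof}

For the converse we move zeros of a Chebyshev polynomial onto the grid. This is a familiar way of exhibiting the Runge phenomenon, cf.\ \cite{CR,APS}.

\begin{lemma}\label{lem:runge}
Let $H$ have an exponential symbol, and let $L\to\infty$ along a sequence with $L\ll n\ll L^2$. There are functions $G_L$, with $\|G_L\|_{L^2(0,1)}\to\infty$, such that for every fixed $f\in L^2(0,1)$ and every sequence $\lambda=e^{-L+o(L)}$, eventually
\[
|\lra{f,G_L}|\le C\Big(\sqrt{J^{(n)}(\lambda)}/\lambda+\|f\|\Big).
\]
If $n\ll L^2/\log L$ and $f\ne0$ is analytic on $[0,1]$, then $|\lra{f,G_L}|\to\infty$.
\end{lemma}
\begin{proof}
Let $r=\lfloor c_0L\rfloor$, with $c_0>0$ fixed below, and let $l=\lfloor r^2/(23n)\rfloor$. Then $l\to\infty$, $l\ll r$ and $s_l\to0$. The zeros $x_j=\sin^2((2j-1)\pi/4r)$ of the Chebyshev polynomial $T_r(1-2x)$ satisfy $x_{j+1}\le s_j/2$ for $j\le l$, and $\sum_j1/x_j=2r^2$. Put
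\[
Q(x)=T_r(1-2x)\,\frac{x_1}{x_1-x}\prod_{j=1}^l\frac{x-s_j}{x-x_{j+1}},\qquad
G_L(x)=\frac{r\,Q(x)^2}{(1+x^2/4d^2)^{r}} .
\]
The polynomial $Q$ has degree $r-1$, and $Q(0)\ge2^l$. Its zeros are positive and their reciprocals sum to at most $2r^2$. Hence
\begin{align}\label{peak}
G_L\ge c\,r4^l\quad\text{on }[0,1/(4r^2)],
\end{align}
and $\|G_L\|_{L^2(0,1)}\ge c4^l\to\infty$. On the other hand $Q(s_j)=0$ for $j\le l$, and $|Q(x)|\le2x_1/x\le1$ on $[s_l,1]$. Thus
\begin{align}\label{gridnorm}
h\sum_iG_L(s_i)^2\le Cr^2x_1^4n^3\le C .
\end{align}
The bound on $[s_l,1]$ also gives $|Q(z)|\le(C(1+|z|))^{r-1}$ in the plane. So $|G_L(z)|\le e^{Cr}/(1+|z|^2)$ for $|\operatorname{Im}z|\le d$, and $\int|\hat G_L|^2/W\le e^{Cr}$. Fix $c_0$ so small that the last quantity is at most $e^{L/2}$.

Let $\bo x$ attain $J^{(n)}(\lambda)$, and put $\Lambda=\sqrt{J^{(n)}(\lambda)}/\lambda+\|f\|$. Let $\nu$ be the measure $f\,dt$ minus the point masses at the $s_i$ whose weights are the entries of $\sqrt h\,\bo x$. Its total variation is at most $\Lambda$. The function $U(s)=\int H(s,t)\,d\nu(t)$ satisfies $\sqrt h\,U(s_i)=(\bo b-A^{(n)}\bo x)_i$, so $|U(s_i)|\le\sqrt n\,\lambda\Lambda$. By analyticity, $U$ is within $e^{-L}\Lambda$ of a polynomial of degree at most $CL$ on $[0,1]$. Since $L^2/n\ll L$, Theorem~\ref{classical}, statement~\ref{c:cr}, gives $|U|\le e^{-L/2}\Lambda$ on $[0,1]$ for large $L$. Therefore
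\[
\int W|\hat\nu|^2d\xi=\int U\,d\nu\le e^{-L/2}\Lambda^2 .
\]
By Parseval's formula and the Cauchy--Schwarz inequality, $|\int G_L\,d\nu|\le\Lambda$. The point masses contribute at most $C\|\bo x\|\le C\Lambda$, by \eqref{gridnorm}. This proves the inequality.

Finally, a nonzero analytic $f$ has one sign near $0$ and satisfies $|f(t)|\ge ct^j$ there, for some $j$. We have $G_L\ge0$ everywhere and $G_L\le r$ on $[s_l,1]$. So \eqref{peak} gives $|\lra{f,G_L}|\ge c4^lr^{-2j-1}-r\|f\|$. This tends to infinity when $l\gg\log r$.
\end{proof}

\begin{theorem}[Resolution of the Parameter]\label{thm:par}
Let $H$ have an exponential symbol. Let $\zeta\to0$ along a sequence, put $L=\log(1/\zeta)$, and let $n$ depend on $\zeta$. Define $\lambda^{(n)}$ and $\lambda^*$ as in section~\ref{sec:chi}, with $\epsilon=\zeta^3$.
\begin{enumerate}
\item If $n\gg L^2$, then $\lambda^{(n)}/\lambda^*\to1$ in probability for every nonzero $f\in L^2(0,1)$.
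\item If $L\ll n\ll L^2$, there is an $f\in L^2(0,1)$ for which $\lambda^{(n)}/\lambda^*\to0$ in probability along a subsequence.
\item If $L\ll n\ll L^2/\log L$, then $\lambda^{(n)}/\lambda^*\to0$ in probability for every nonzero $f$ analytic on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
We drop superscripts in statements that hold for both problems. Polynomial approximation of $H$ gives $\sigma_k\le Ce^{-ck}$, so $p\le CL$. Positive definiteness gives $(\bo b^T\bo y)^2\le\lra{\Hc f,f}\,\bo y^TA^{(n)}\bo y$ for all $\bo y$, and similarly for the continuous data. Hence the part of the exact data removed by truncation has squared norm at most $C\epsilon$.

Expand the squares in \eqref{chi}. The term linear in the noise has mean zero and variance at most $4\zeta^2J(\lambda)$. The quadratic term has variance at most $2\zeta^4p$. Thus, for deterministic $\lambda$,
\begin{align}\label{expand}
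C_{\rm T}(\lambda)-\zeta^2p=J(\lambda)-\zeta^2\sum_{k\le p}q(\lambda,\sigma_k)+O_P\big(\zeta\sqrt{J(\lambda)}+\zeta^2\sqrt L\big).
\end{align}

Put $D=L/(2\log\rho)$ and $\lambda_0=\zeta\sqrt D/\|f\|$, and fix $t>0$. By \eqref{mu}, $\sum_{k\le p^*}q(t\lambda_0,\mu_k)\sim D$. Since $\Hc$ is injective, $J^*(\lambda)\sim\lambda^2\|f\|^2$ as $\lambda\to0$. For the continuous problem at $\lambda=t\lambda_0$, the right side of \eqref{expand} is therefore $\zeta^2D(t^2-1+o_P(1))$. As $C_{\rm T}$ is increasing, $\lambda^*/\lambda_0\to1$ in probability. If $n\gg L^2$, Lemma~\ref{lem:poly} gives the same two asymptotic relations for the discrete problem. This proves statement 1.

In statement 2, the uniform boundedness principle provides $f$ and a subsequence with $|\lra{f,G_L}|\to\infty$. In statement 3 this holds along the whole sequence. In both cases Lemma~\ref{lem:runge} gives $J^{(n)}(t\lambda_0)\gg\lambda_0^2$, that is $J^{(n)}(t\lambda_0)\gg\zeta^2L$, for each fixed $t>0$. By \eqref{expand}, $\lambda^{(n)}<t\lambda_0$ with probability tending to one.
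\end{proof}

\section{Practical Implications}\label{sec:prac}
Problem \texttt{gravity} of \cite{regtools} has
\[
H(s,t)=\frac d{(d^2+(s-t)^2)^{3/2}},\qquad W(\xi)=2|\xi|K_1(d|\xi|)\sim\sqrt{2\pi/d}\,|\xi|^{1/2}e^{-d|\xi|},
\]
where $K_1$ is the modified Bessel function. The symbol is exponential with $\gamma=1/2$. For $d=0.25$ we find $K\approx6.976$, $2\log\rho\approx0.707$ and $c_d\approx0.0338$. At $\epsilon=10^{-15}$ the limiting formulas give $p^*\approx55$, and a loss in numerical rank of about one for $n=100$. These figures evaluate asymptotic formulas and are not bounds for finite $n$. They indicate why such small grids reproduce the spectrum in \cite{RHWCH}. As a check on the constant, $c_d\to1/3$ as $d\to\infty$, in agreement with the product $\prod_{j\le k}(1-j^2/n^2)$ for polynomials.

The weighted kernels $H(s,t)/(c(s)\ell(t))$ of \cite{RHWCH} have the same critical scale when $H$ has an exponential symbol and the weights are continuous and nonvanishing. Such weights change discrete and continuous singular values by bounded factors. The ratio of the two thus stays bounded away from zero exactly when $k=O(n^{2/3})$.

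Convergence of the spectrum is not a valid test that the grid is fine enough for the $\chi^2$ principle. Suppose that $L^{3/2}\ll n\ll L^2/\log L$ in Theorem~\ref{thm:par}. All retained singular values are then asymptotically correct, and the numerical rank is eventually in error by at most one. Yet $\lambda^{(n)}/\lambda^*\to0$ for every nonzero analytic source, including the standard source $\sin\pi t+\frac12\sin2\pi t$ of this test problem.

\section{Conclusions and Future Work}\label{sec:conc}
For convolution kernels with an exponential symbol, downsampling has two thresholds. The spectrum down to $e^{-L}$ needs on the order of $L^{3/2}$ points, and its distortion at that resolution is given by \eqref{law}. The $\chi^2$ parameter at noise level $e^{-L}$ needs on the order of $L^2$ points if all square integrable sources are allowed. For the symbols $\exp(-d|\xi|^\alpha)$, $0<\alpha<1$, the exponent governing the first $k$ singular values is $\max(1,\alpha+\frac12)$.

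The results are asymptotic, one dimensional and, apart from Lemma~\ref{lem:poly}, restricted to positive symbols. The condition $|\gamma|<1$ is used only for integrability in section~\ref{sec:szego}. We expect that it can be removed but have not proved this. We have also not determined the behaviour of $\lambda^{(n)}/\lambda^*$ when $n$ is proportional to $L^2$, nor the thresholds for generalized cross validation, unbiased predictive risk estimation and the discrepancy principle.

\begin{thebibliography}{00}
\bibitem{APS} Adcock B, Platte R B and Shadrin A 2019 Optimal sampling rates for approximating analytic functions from pointwise samples \textit{IMA J. Numer. Anal.} \textbf{39} 1360--1390
\bibitem{BG} Beckermann B and Gryson A 2010 Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method \textit{Constr. Approx.} \textbf{32} 393--428
\bibitem{belkin} Belkin M 2018 Approximation beats concentration? An approximation view on inference with smooth radial kernels \textit{Proc. Mach. Learn. Res.} \textbf{75} 1348--1361
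\bibitem{BBK} Boulsane M, Bourguiba N and Karoui A 2019 Discrete prolate spheroidal wave functions: further spectral analysis and some related applications, arXiv:1905.08354
\bibitem{braun} Braun M L 2006 Accurate error bounds for the eigenvalues of the kernel matrix \textit{J. Mach. Learn. Res.} \textbf{7} 2303--2328
\bibitem{clark} Clark D N 1972 One dimensional perturbations of restricted shifts \textit{J. Analyse Math.} \textbf{25} 169--191
\bibitem{CR} Coppersmith D and Rivlin T J 1992 The growth of polynomials bounded at equally spaced points \textit{SIAM J. Math. Anal.} \textbf{23} 970--983
\bibitem{dB} de Branges L 1968 \textit{Hilbert Spaces of Entire Functions} Prentice-Hall
\bibitem{GG} Gaillac C and Gautier E 2021 Estimates for the SVD of the truncated Fourier transform on $L^2(\cosh(b|\cdot|))$ and stable analytic continuation, arXiv:1905.11338
\bibitem{GS} Grenander U and Szeg\H o G 1958 \textit{Toeplitz Forms and Their Applications} University of California Press
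\bibitem{GJ} Griebel M and Jahn T 2024 Efficient solution of ill-posed integral equations through averaging, arXiv:2401.16250
\bibitem{hansen88} Hansen P C 1988 Computation of the singular value expansion \textit{Computing} \textbf{40} 185--199
\bibitem{regtools} Hansen P C 2007 Regularization Tools version 4.0 for Matlab 7.3 \textit{Numer. Algorithms} \textbf{46} 189--194
\bibitem{KO} Knyazev A V and Osborn J E 2006 New a priori FEM error estimates for eigenvalues \textit{SIAM J. Numer. Anal.} \textbf{43} 2647--2667
\bibitem{MR} Mead J L and Renaut R A 2009 A Newton root-finding algorithm for estimating the regularization parameter for solving ill-conditioned least squares problems \textit{Inverse Problems} \textbf{25} 025002
\bibitem{parfenov} Parfenov O G 1982 Asymptotics of singular numbers of imbedding operators for certain classes of analytic functions \textit{Math. USSR Sb.} \textbf{43} 563--571
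\bibitem{rakhmanov} Rakhmanov E A 1996 Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable \textit{Sb. Math.} \textbf{187} 1213--1228
\bibitem{RHWCH} Renaut R A, Horst M, Wang Y, Cochran D and Hansen J 2013 Efficient estimation of regularization parameters via downsampling and the singular value expansion, arXiv:1311.0398
\bibitem{szego} Szeg\H o G 1975 \textit{Orthogonal Polynomials} 4th ed. American Mathematical Society
\bibitem{webb} Webb M 2025 Low-rank approximation of analytic kernels, arXiv:2509.14017
\bibitem{widom} Widom H 1964 Asymptotic behavior of the eigenvalues of certain integral equations II \textit{Arch. Rational Mech. Anal.} \textbf{17} 215--229
\end{thebibliography}
\end{document}
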